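\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,times}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\uQ}{\underline{Q}}
\newcommand{\uV}{\underline{V}}
\newcommand{\uv}{\underline{v}}
\newcommand{\hE}{\widehat{\E}_n}
\newcommand{\bE}{\overline{\E}_n}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hSig}{\widehat{\Sigma}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hrho}{\widehat{\rho}}
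\newcommand{\heps}{\widehat{\varepsilon}}
\newcommand{\beps}{\overline{\varepsilon}}
\newcommand{\hN}{\widehat{N}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\ewreg}{\textbf{\upshape ew-reg}}
\newcommand{\bias}{\textbf{\upshape bias}}
\newcommand{\Plan}{\textnormal{\textsc{Plan}}}
\newcommand{\Realize}{\textnormal{\textsc{Realize}}}

\title{Best of Both Worlds in Linear MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In tabular Markov decision processes (MDPs), one algorithm can have $\sqrt{T}$ regret against adversarial losses and $\mathrm{polylog}(T)$ regret against stochastic ones. We show that this remains possible with linear function approximation. For linear MDPs with unknown transitions, we give a polynomial-time algorithm whose regret is $\sqrt{T}$ in the adversarial regime and $1/\Delta+\sqrt{\calC/\Delta}$ in the stochastic regime with state-action gap $\Delta$ and corruption $\calC$, up to factors polynomial in the dimension, the horizon and $\log T$. To our knowledge, it is the first best-of-both-worlds algorithm for linear MDPs, efficient or not. It needs no simulator or coverage assumption, and of the losses it observes only the total in each episode. The adversarial bound holds with high probability against adaptive adversaries. The main tool is a planning oracle whose error is small whenever its output agrees with the learner's past behavior.
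\end{abstract}

\section{Introduction}

A learner that must withstand adversarial losses cannot guarantee regret below $\sqrt{T}$. A learner that knows the losses to be stochastic can reach $\log T$. In tabular MDPs the learner does not have to choose: \citet{jin2020sim} and \citet{jin2021} attain both rates at once, up to logarithmic factors. \citet{dann2023po} do so with policy optimization, and they name function approximation as the next step.

For linear MDPs, the basic model of function approximation, each rate is now known separately. Gap-dependent logarithmic regret is due to \citet{he2021}, and efficient $\sqrt{T}$ adversarial regret was obtained recently by \citet{liu2026} and \citet{kulkarni2026}. Combining the two meets a difficulty. The value of even the optimal policy can be estimated only to accuracy $1/\sqrt{t}$, and the adversarial analyses pay for this error in every episode. The tabular analyses avoid this cost with the help of learning rates or regularizers attached to individual states, and their bounds grow with the number of states.

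In this work, we prove a bound in which this cost disappears. Let $N_T$ be, roughly, the smallest number of episodes in which the learner departs from one fixed policy. On every loss sequence, our algorithm has regret at most
\[
\mathrm{poly}(d,H,\log T)\cdot\sqrt{1+N_T}
\]
against every policy, where $d$ is the dimension and $H$ is the horizon. Since $N_T\le T$, the worst-case rate is $\sqrt{T}$. If each departure from the optimal policy costs $\Delta$, then $N_T$ is at most the regret divided by $\Delta$, and the bound becomes polylogarithmic. Bounds under corruption and under margin conditions follow in the same way.

\section{Related Work}

The best-of-both-worlds question goes back to \citet{bubeck2012}. We use the self-bounding argument of \citet{wei2018} and \citet{zimmert2019}. Besides the tabular results above, \citet{ito2025} treat tabular MDPs in which only the total loss of an episode is observed, and \citet{li2026} obtain data-dependent tabular bounds under unknown transitions. \citet{kuroki2024} and \citet{kato2024} treat linear contextual bandits, where there is no planning, under additional assumptions on the contexts.

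The reductions of \citet{wei2022} and \citet{dann2023bb} use the gap between the best and the second-best \emph{policy}. With infinitely many states this gap is typically zero, even when all state-action gaps are large. The first of these reductions allows corrupted transitions, which we do not, and its bound is linear in the corruption.

For stochastic linear MDPs, see \citet{jin2020lin}, \citet{he2021} and \citet{zhang2026}. For adversarial linear MDPs with unknown transitions and bandit feedback, \citet{luo2021} proved sublinear regret and \citet{liu2024} proved $\sqrt{T}$ regret with an inefficient algorithm. Two efficient $\sqrt{T}$ algorithms are known. \citet{kulkarni2026} obtain $\widetilde O(d^3H^4\sqrt{T})$ with high probability when the loss of every step is observed. \citet{liu2026} obtain $\widetilde O(d^5H^{9/2}\sqrt{T})$ in expectation when only the total loss is observed. Both results are for oblivious adversaries, and neither improves in the stochastic regime.

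We take the outer structure of our algorithm from \citet{liu2026}, who build on \citet{ito2019}. It consists of continuous exponential weights over an outer approximation of the set of policy features, a routine that either realizes a point by policies or cuts it off, and a shrinkage step that cancels bias. The resets that give high-probability bounds adapt a device of \citet{lee2020} and \citet{zimmert2022}. Our contributions are the planning oracle, the loss estimator, and the self-bounding analysis that they make possible.

\section{Notation and Setting}

\paragraph{Notation} We write $f\lesssim g$ or $f\le O(g)$ when $f$ is at most an absolute constant times $g$, and $\widetilde O$ also hides logarithms. Let $[x]_+=\max\{x,0\}$ and $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$. Unlabeled norms are Euclidean, and $\Ball$ is the unit ball. $\Proj_R$ is the projection onto the centered ball of radius $R$; for scalars it clips to $[-R,R]$.

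\subsection{MDP setting}

The states form disjoint measurable layers $\calS_1=\{s_1\},\calS_2,\dots,\calS_{H+1}$, and the last layer is terminal. Each other state has a known nonempty set of at most $A$ actions. A random initial state can be modeled by giving $s_1$ a single action. The transition kernel $P$ leads from each layer to the next, and it is fixed and unknown. We write $Pg(s,a)=\E_{s'\sim P(\cdot|s,a)}[g(s')]$.

The MDP is \emph{linear} \citep{jin2020lin} with a known feature map $\phi(s,a)\in\R^d$, $\|\phi(s,a)\|\le 1$. That is, on each layer $h$:
\begin{itemize}
\item for every measurable $g:\calS_{h+1}\to[-1,1]$, we have $Pg(s,a)=\ip{\phi(s,a),\psi_g}$ with $\|\psi_g\|\le\sqrt d$;
\item the loss in episode $t$ is $\ell_t(s,a)=\ip{\phi(s,a),\theta_{t,h}}\in[0,1]$ with $\|\theta_{t,h}\|\le\sqrt d$.
\end{itemize}

Policies are Markov and may be randomized. We write $\E^\pi$ for the expectation over a trajectory $z=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$ of $\pi$, and $V^\pi(\ell)=\E^\pi[\sum_h\ell(s_h,a_h)]$.

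In episode $t=1,\dots,T$, the environment chooses $\ell_t$, possibly as a function of the past. The learner draws a policy $\pi_t$ and observes its trajectory $z_t$. It also observes one number $L_t\in[0,H]$, whose conditional mean given everything so far is $\sum_h\ell_t(s_{t,h},a_{t,h})$. The regret is the random variable
\[
\Reg=\sup_\pi\sum_{t=1}^T\big(V^{\pi_t}(\ell_t)-V^\pi(\ell_t)\big).
\]

Let $\pi(z)=\prod_h\pi(a_h|s_h)$. We define the \emph{disagreement} of two policies, and the total disagreement of the learner, by
\[
\dis(\pi,\pi')=1-\E^{\pi}[\pi'(z)],\qquad N_T=\inf_{\pi^\circ}\sum_{t=1}^T\dis(\pi_t,\pi^\circ).
\]
If $\pi'$ is deterministic, $\dis(\pi,\pi')$ is the probability that $\pi$ ever takes an action that $\pi'$ would not take.

\subsection{Adversarial versus stochastic regimes}

The \emph{adversarial} regime makes no further assumption. In the \emph{stochastic} regime, there are a deterministic policy $\pi^\star$, gaps $\Delta(s,a)\in[0,H]$ with $\Delta(s,\pi^\star(s))=0$, and a number $\calC\ge0$ such that
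\begin{equation}\label{eq:stoch}
\E\Big[\sum_{t=1}^T\big(V^{\pi_t}(\ell_t)-V^{\pi^\star}(\ell_t)\big)\Big]\ \ge\ \E\Big[\sum_{t=1}^T\sum_{h=1}^H\Delta(s_{t,h},a_{t,h})\Big]-\calC .
\end{equation}
The stochastic regime of \citet{dann2023po} satisfies \eqref{eq:stoch} with the same $\calC$. For i.i.d.\ losses, \eqref{eq:stoch} holds with $\calC=0$ and the usual gaps of the optimal action-value function. If these losses are altered by a total of $C_0$ in the supremum norm, it holds with $\calC=2HC_0$.

Let $\Delta_{\min}=\inf_s\min_{a\ne\pi^\star(s)}\Delta(s,a)$. Let $\omega(\epsilon)$ be the probability that $\pi^\star$ visits a state $s$ with $\min_{a\neq\pi^\star(s)}\Delta(s,a)<\epsilon$. The learner knows none of these quantities.

\section{Main Results and Techniques Overview}

Fix $\delta\in(0,1)$ and let $\iota=\ln(3dHAT/\delta)$.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} uses $\mathrm{poly}(d,H,A,T,\iota)$ arithmetic operations. In every linear MDP and against every adaptive adversary, with probability at least $1-\delta$,
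\[
\Reg\ \lesssim\ G\sqrt{d^3H^3+N_T},\qquad\text{where } G=d^4H^{9/2}\iota^5 .
\]
\end{theorem}

\begin{theorem}\label{thm:bobw}
In the adversarial regime, Algorithm~\ref{alg:main} has $\Reg\lesssim G\sqrt T$ with probability at least $1-\delta$. In the stochastic regime, if $\delta\le 1/T$, it has
\begin{equation}\label{eq:gap}
\E[\Reg]\lesssim U+\sqrt{U\calC},\qquad\text{where } U=\frac{G^2}{\Delta_{\min}} .
\end{equation}
More generally, for every $\epsilon\in(0,H]$,
\begin{equation}\label{eq:margin}
\E[\Reg]\lesssim \frac{G^2}{\epsilon}+G\sqrt{\frac{\calC}{\epsilon}}+G\sqrt{T\omega(\epsilon)} .
\end{equation}
\end{theorem}

The dependence on $T$, $\Delta_{\min}$ and $\calC$ is optimal up to logarithms, already for multi-armed bandits \citep{lai1985,ito2021}. By \eqref{eq:margin}, only the gaps at states reached by $\pi^\star$ matter, and $\Delta_{\min}$ may be zero. For example, if $\omega(\epsilon)\lesssim\epsilon^\nu$ and $\calC=0$, the regret is $O(G^2T^{1/(2+\nu)})$. The adversarial bound improves that of \citet{liu2026} by a factor $d$, and extends it to high probability and adaptive adversaries.

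Under unknown transitions, the tabular bound of \citet{dann2023po} contains a second corruption term $\calC(\pi)$ that depends on the comparator. They ask whether it is needed. Since tabular MDPs are linear, \eqref{eq:gap} removes this term, at the price of larger polynomial factors.

The value of a policy is linear in its expected feature vector. We thus face a linear bandit problem over an unknown set. Two sources of $\sqrt T$ regret must be reduced to $\sqrt{N_T}$: the error in learning this set, and the variance of the loss estimator.

\subsection{Planning relative to past trajectories}

Regret does not change when all feature vectors are translated by the same amount. We therefore measure the feature of a policy relative to the average feature of the policies played earlier. To estimate this difference, we follow each stored trajectory for as long as it agrees with the policy, and use the learned model only afterwards. A trajectory that agrees to the end contributes exactly zero, so both the variance and the model error scale with the disagreement. The estimator is a truncated trace of the kind used by \citet{precup2000} and \citet{munos2016}.

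We also need a lower bound on the cost of \emph{all} policies, with the same small error. Ordinary optimism gives a bound that is loose by $1/\sqrt t$. Our planner randomizes at every state where two actions have optimistic values within $\lambda$ of each other. Such a state is then charged to the disagreement, whichever policy we compare with. At every other state, one action leads by more than $\lambda$. This lead pays for all later confidence widths of size up to $\lambda/(2H)$, so only the excess width has to be subtracted. As in the clipping argument of \citet{simchowitz2019}, the excess widths sum to $\mathrm{poly}(d,H,\iota)/\lambda$.

\subsection{Loss estimation by comparing two policies}

In each episode we draw two policies $\pi^+$ and $\pi^-$ and execute one of them at random. We multiply the observed loss by
\[
\frac{\pi^+(z)-\pi^-(z)}{\pi^+(z)+\pi^-(z)} .
\]
This factor does not involve the transitions. The product is unbiased for half the difference of the two values, and its second moment is at most $H^2\dis(\pi^+,\pi^-)$. Hence a single learning rate suffices for all states. \citet{dann2023bb} also obtain self-bounding through variance reduction, for linear bandits with a known action set.

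\section{Algorithm}

Let $p=dH$. For $s\in\calS_h$, let $\varphi(s,a)\in\R^p$ have $\phi(s,a)/\sqrt H$ as its $h$-th block and zeros elsewhere. Put $\varphi(z)=\sum_h\varphi(s_h,a_h)$, $\varphi^\pi=\E^\pi[\varphi(z)]$ and $\theta_t=(\theta_{t,1},\dots,\theta_{t,H})/\sqrt H$. Then
\[
\|\varphi(z)\|\le1,\qquad\|\theta_t\|\le\sqrt d,\qquad \ip{\varphi(z),\theta_t}\in[0,1],\qquad V^\pi(\ell_t)=H\ip{\varphi^\pi,\theta_t}.
\]

Algorithm~\ref{alg:main} runs in epochs. In an epoch that starts after $n$ episodes, define
\begin{gather*}
\hE[f]=\frac1n\sum_{i\le n}f(z_i),\qquad \bE[f]=\frac1n\sum_{i\le n}\E^{\pi_i}[f(z)],\qquad x^\pi=\varphi^\pi-\frac1n\sum_{i\le n}\varphi^{\pi_i}\in2\Ball,\\
\hrho(\pi)=\hE[1-\pi(z)],\qquad \rho(\pi)=\bE[1-\pi(z)]=\frac1n\sum_{i\le n}\dis(\pi_i,\pi).
\end{gather*}
The learner can compute $\hE$ and $\hrho$. It maintains a convex set $\Omega$ that should contain every $x^\pi$, and a vector $Z$. These define the density $q(x)\propto e^{-\ip{Z,x}}$ on $\Omega$, whose mean and covariance we call $\mu$ and $\Sigma$. Estimates $\hmu\in3\Ball$ and $\hSig\succeq T^{-2}I$ are \emph{accurate} if
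\begin{equation}\label{eq:moments}
\|\hmu-\mu\|\le 1/T,\qquad \Sigma+T^{-2}I\preceq\hSig\preceq\Sigma+3T^{-2}I .
\end{equation}
Appendix~\ref{app:basic} explains how to compute them. Note that $1/(H+T)\le\lambda\le1/H$ in every epoch.

\begin{algorithm}[t]
\caption{Exponential weights relative to past trajectories}\label{alg:main}
\textbf{Define:} $\beta=k_1d\sqrt\iota$, $D=\lceil k_2d^2H\iota\rceil$ and $\Gamma=k_3p\sqrt d$, where $k_1,k_2,k_3\ge16$ are large absolute constants, chosen in this order.

Play any policy in the first $D$ episodes, and set $\hN_D=d^3H^3$. Then run epochs until episode $T$.

\smallskip
\textbf{At the start of an epoch}, after $n$ episodes, set
\[
\lambda=\sqrt{d^3H/\hN_n},\quad \eta=\frac{\lambda}{12\Gamma p\iota},\quad \sigma=\frac{HD}{\lambda n},\quad \Omega=3\Ball\subset\R^p,\quad Z=0,\quad B=I_{p+1}.
\]
\textbf{In each episode} $t=n+1,n+2,\dots$:
\begin{enumerate}
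\item \textbf{Moments.} Compute the estimates $\hmu$ and $\hSig$.
\item \textbf{Reset.} Let $M$ be the symmetric matrix with $(1,u)^\top M(1,u)=1+\|u-\hmu\|^2_{\hSig^{-1}}$ for all $u\in\R^p$. If $M\not\preceq B$, set $B\leftarrow B+M$ and $Z\leftarrow0$, and go to Step 1.
\item \textbf{Cut.} Call $\Realize(y_j^\pm)$ for the $2p$ targets $y_j^\pm=\hmu\pm\frac14\hSig^{1/2}\mathbf e_j$. If a call returns a halfspace, intersect $\Omega$ with it and go to Step 1. Otherwise every target has a list of policies.
\item \textbf{Play.} Draw $j\in\{1,\dots,p\}$ uniformly, and draw $\pi^+$ and $\pi^-$ uniformly from the lists of $y_j^+$ and $y_j^-$. Let $\pi_t$ be $\pi^+$ or $\pi^-$ with equal probability. Observe $z_t$ and $L_t$.
\item \textbf{Update.} With $w$ as in \eqref{eq:w}, set
\begin{gather*}
r_t=\frac{\pi^+(z_t)-\pi^-(z_t)}{\pi^+(z_t)+\pi^-(z_t)},\qquad \hth_t=\frac{4p\,r_tL_t}{H}\,\hSig^{-1/2}\mathbf e_j,\\
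\heps_t=H\lambda\hrho(\pi_t)+\sum_hw(s_{t,h},a_{t,h})+\sigma,\\
Z\leftarrow(1-\eta\Gamma\heps_t)Z+\eta\hth_t,\qquad \hN_t=\hN_{t-1}+\hrho(\pi_t).
\end{gather*}
End the epoch if $t=2n$ or $\hN_t\ge2\hN_n$.
\end{enumerate}
\end{algorithm}

\subsection{The planning oracle}

$\Plan(c)$ takes a vector $c=(c_1,\dots,c_H)\in\R^p$ with $\|c\|\le1$. We view it as the cost function $c(s,a)=\ip{c,\varphi(s,a)}$. Write $\phi_{i,h}=\phi(s_{i,h},a_{i,h})$. In episode $t$, let $\Lambda_h=I+\sum_{i<t}\phi_{i,h}\phi_{i,h}^\top$, and for $s\in\calS_h$ define
\begin{gather}
\widehat Pg(s,a)=\sum_{i<t}\big(\phi(s,a)^\top\Lambda_h^{-1}\phi_{i,h}\big)\,g(s_{i,h+1}),\nonumber\\
b(s,a)=\beta\|\phi(s,a)\|_{\Lambda_h^{-1}},\qquad w(s,a)=\Big[\min\{1,b(s,a)\}-\frac{\lambda}{2H}\Big]_+ .\label{eq:w}
\end{gather}
Let $R_h=H^{-1/2}\sum_{k>h}\|c_k\|$ and $R'_h=\sqrt{(H-h)/H}$. Both are at most $1$. Set $\uV=0$ and $F=0\in\R^p$ on the terminal layer. For $h=H,\dots,1$ and $s\in\calS_h$, define
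\begin{align*}
\uQ(s,a)&=c(s,a)+\Proj_{R_h}\big(\widehat P\uV(s,a)-b(s,a)\big), & \uV(s)&=\min_a\uQ(s,a),\\
\pi(a|s)&\propto\big[2\lambda-\uQ(s,a)+\uV(s)\big]_+, & \kappa(s,a)&=[3\pi(a|s)-2]_+,\\
F(s,a)&=\varphi(s,a)+\Proj_{R'_h}\big(\widehat PF(s,a)\big), & F(s)&=\sum_a\pi(a|s)F(s,a).
\end{align*}
Thus $\uQ$ is an optimistic cost-to-go, and $F$ estimates the features-to-go of $\pi$. For a trajectory $z$, let $K_h=\prod_{k\le h}\kappa(s_k,a_k)$, with $K_0=1$, and
\begin{align*}
X(z)&=F(s_1)+\sum_hK_h\big(\varphi(s_h,a_h)+F(s_{h+1})-F(s_h,a_h)\big)-\varphi(z),\\
Y(z)&=\uV(s_1)+\sum_hK_h\big(c(s_h,a_h)+\uV(s_{h+1})-\uQ(s_h,a_h)\big)-\ip{c,\varphi(z)},\\
W(z)&=\sum_hK_h\,w(s_h,a_h).
\end{align*}
The oracle returns the policy $\pi$, a feature estimate $\hx$ and a lower bound $\uv$:
\begin{equation}\label{eq:output}
\hx=\hE[X],\qquad \uv=\min\big\{0,\ \hE[Y-4W]-12\lambda\hrho(\pi)-34\sigma\big\}.
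\end{equation}

\subsection{Realizing a target}

$\Realize(y)$ follows the reduction from approachability to online linear optimization \citep{abernethy2011}. It starts from $c=0$ and repeats the following steps $T^2$ times.
\begin{enumerate}
\item Compute $(\pi,\hx,\uv)=\Plan(c)$.
\item If $\ip{c,y}<\uv-3/T$, stop and return the halfspace $\{x:\ip{c,x}\ge\uv-1/T\}$.
\item Otherwise append $\pi$ to a list and set $c\leftarrow\Proj_1(c+(\hx-y)/T)$.
\end{enumerate}
If it never stops early, it returns the list.

\section{Sketch of Regret Analysis}\label{sec:sketch}

We state the main lemmas here and prove them in the appendices. Appendix~\ref{app:conc} defines decreasing events $\calE_t$, on which all estimates used up to Step 3 of episode $t$ are accurate. They satisfy $\Pr(\calE_T)\ge1-\delta/2$. In episode $t$, let
\[
w^\pi=\E^\pi\Big[\sum_hw(s_h,a_h)\Big],\qquad \varepsilon(\pi)=H\lambda\hrho(\pi)+w^\pi+\sigma .
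\]
The first lemma is the central step. Its error bound involves only the policy that the oracle returns.

\begin{lemma}\label{lem:plan}
On $\calE_t$, every output $(\pi,\hx,\uv)$ of $\Plan(c)$ in episode $t$ satisfies
\[
\uv\le\inf_{\pi'}\ip{c,x^{\pi'}},\qquad \ip{c,x^\pi}-\uv\lesssim\varepsilon(\pi),\qquad \|\hx-x^\pi\|\lesssim\varepsilon(\pi),\qquad H\lambda\rho(\pi)\le4\varepsilon(\pi).
\]
\end{lemma}

\begin{lemma}\label{lem:realize}
On $\calE_t$, the set $\Omega$ contains $x^\pi$ for every policy $\pi$ throughout episode $t$. Moreover, every list $\mathcal L$ returned by $\Realize(y)$ in that episode satisfies
\[
\Big\|\frac1{|\mathcal L|}\sum_{\pi\in\mathcal L}x^\pi-y\Big\|\lesssim\frac1{|\mathcal L|}\sum_{\pi\in\mathcal L}\varepsilon(\pi).
\]
\end{lemma}

Fix an epoch $\calI$. Let $\mu_t,\Sigma_t,\hmu_t,\hSig_t$ be the values at Step 4 of episode $t$. For $u\in2\Ball$, define
\[
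\alpha_t(u)=1+\|u-\hmu_t\|_{\hSig_t^{-1}},\qquad \bar\alpha(u)=\max_{t\in\calI}\alpha_t(u),
\]
\[
\chi_t(u)=\ip{x^{\pi_t}-u,\theta_t}-\ip{\mu_t-u,\hth_t}+\lambda r_t^2 .
\]
For a comparator $\pi$ and $u=x^\pi$, we have
\begin{equation}\label{eq:decomp}
\frac1H\sum_{t\in\calI}\big(V^{\pi_t}(\ell_t)-V^\pi(\ell_t)\big)=\underbrace{\sum_{t\in\calI}\big(\ip{\mu_t-u,\hth_t}-\lambda r_t^2\big)}_{\ewreg(u)}+\underbrace{\sum_{t\in\calI}\chi_t(u)}_{\bias(u)} .
\end{equation}

\begin{lemma}\label{lem:ew}
On $\calE_T$, for every epoch and every $u=x^\pi$,
\[
\ewreg(u)\le O\Big(\frac{p^2\iota^2}{\eta}\Big)+8p\Gamma\sum_{t\in\calI}\heps_t-\frac\Gamma2\sum_{t\in\calI}\alpha_t(u)\heps_t-\frac{\bar\alpha(u)}{2\eta}.
\]
\end{lemma}

\begin{lemma}\label{lem:bias}
There is an absolute constant $k_4$, which does not depend on $k_3$, such that with probability at least $1-\delta$, the event $\calE_T$ holds and, for every epoch and every $u\in2\Ball$,
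\[
\bias(u)\le k_4\,p\sqrt d\,\Big(\sum_{t\in\calI}\alpha_t(u)\heps_t+\frac{p\iota}{\lambda}\bar\alpha(u)\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:sum}
There are $O(\iota)$ epochs, and each has $\sum_{t\in\calI}\heps_t\lesssim d^3H^2\iota^2/\lambda$. On $\calE_T$, we have $\hN_T\lesssim\iota^2(d^3H^3+N_T)$.
\end{lemma}

\paragraph{Final regret bounds} For $k_3\ge2k_4$, the negative terms of Lemma~\ref{lem:ew} cancel the whole bound of Lemma~\ref{lem:bias}. What remains does not depend on the comparator. By Lemma~\ref{lem:sum}, it is of order $1/\lambda$, which is proportional to $\hN_n^{1/2}$. Appendix~\ref{app:final} completes the calculation.

\section{Conclusion}

We have shown that linear MDPs with unknown transitions admit best-of-both-worlds guarantees in polynomial time, including the square-root dependence on the corruption. Several questions remain. Our powers of $d$, $H$ and $\log T$ are far from the known lower bounds, and the running time is a polynomial of high degree. As in \citet{dann2023po}, the polylogarithmic rate needs unique optimal actions, though here only at states that the optimal policy reaches. Finally, our update is global. We do not know whether a state-by-state policy optimization update can achieve the same bounds.

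\begin{thebibliography}{99}\small

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.

\bibitem[Abernethy et~al.(2011)]{abernethy2011}
J.~Abernethy, P.~Bartlett, and E.~Hazan. Blackwell approachability and no-regret learning are equivalent. \emph{COLT}, 2011.

\bibitem[Bubeck and Slivkins(2012)]{bubeck2012}
S.~Bubeck and A.~Slivkins. The best of both worlds: Stochastic and adversarial bandits. \emph{COLT}, 2012.

\bibitem[Dann et~al.(2023a)]{dann2023po}
C.~Dann, C.-Y.~Wei, and J.~Zimmert. Best of both worlds policy optimization. arXiv:2302.09408, 2023a.

\bibitem[Dann et~al.(2023b)]{dann2023bb}
C.~Dann, C.-Y.~Wei, and J.~Zimmert. A blackbox approach to best of both worlds in bandits and beyond. arXiv:2302.09739, 2023b.

\bibitem[He et~al.(2021)]{he2021}
J.~He, D.~Zhou, and Q.~Gu. Logarithmic regret for reinforcement learning with linear function approximation. \emph{ICML}, 2021.

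\bibitem[Ito(2021)]{ito2021}
S.~Ito. On optimal robustness to adversarial corruption in online decision problems. \emph{NeurIPS}, 2021.

\bibitem[Ito et~al.(2019)]{ito2019}
S.~Ito, D.~Hatano, H.~Sumita, K.~Takemura, T.~Fukunaga, N.~Kakimura, and K.~Kawarabayashi. Oracle-efficient algorithms for online linear optimization with bandit feedback. \emph{NeurIPS}, 2019.

\bibitem[Ito et~al.(2025)]{ito2025}
S.~Ito, K.~Jamieson, H.~Luo, A.~Maiti, and T.~Tsuchiya. Adapting to stochastic and adversarial losses in episodic MDPs with aggregate bandit feedback. \emph{NeurIPS}, 2025.

\bibitem[Jin et~al.(2020)]{jin2020lin}
C.~Jin, Z.~Yang, Z.~Wang, and M.~I.~Jordan. Provably efficient reinforcement learning with linear function approximation. \emph{COLT}, 2020.

\bibitem[Jin and Luo(2020)]{jin2020sim}
T.~Jin and H.~Luo. Simultaneously learning stochastic and adversarial episodic MDPs with known transition. \emph{NeurIPS}, 2020.

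\bibitem[Jin et~al.(2021)]{jin2021}
T.~Jin, L.~Huang, and H.~Luo. The best of both worlds: Stochastic and adversarial episodic MDPs with unknown transition. \emph{NeurIPS}, 2021.

\bibitem[Kato and Ito(2024)]{kato2024}
M.~Kato and S.~Ito. LC-Tsallis-INF: Generalized best-of-both-worlds linear contextual bandits. arXiv:2403.03219, 2024.

\bibitem[Kulkarni et~al.(2026)]{kulkarni2026}
A.~Kulkarni, K.~Nguyen, W.~Chang, and Y.~Dai. Introducing feedback delays to non-delayed adversarial MDPs: Optimal $\sqrt S$ and $\sqrt K$ dependencies in tabular and linear AMDPs. arXiv:2611.17214, 2026.

\bibitem[Kuroki et~al.(2024)]{kuroki2024}
Y.~Kuroki, A.~Rumi, T.~Tsuchiya, F.~Vitale, and N.~Cesa-Bianchi. Best-of-both-worlds algorithms for linear contextual bandits. \emph{AISTATS}, 2024.

\bibitem[Lai and Robbins(1985)]{lai1985}
T.~L.~Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6(1), 1985.

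\bibitem[Lee et~al.(2020)]{lee2020}
C.-W.~Lee, H.~Luo, C.-Y.~Wei, and M.~Zhang. Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. \emph{NeurIPS}, 2020.

\bibitem[Li et~al.(2026)]{li2026}
M.~Li, T.~Tsuchiya, and K.~Yamanishi. Policy optimization achieves data-dependent regret bounds in MDPs with unknown transitions. arXiv:2606.31769, 2026.

\bibitem[Liu et~al.(2024)]{liu2024}
H.~Liu, C.-Y.~Wei, and J.~Zimmert. Towards optimal regret in adversarial linear MDPs with bandit feedback. \emph{ICLR}, 2024.

\bibitem[Liu et~al.(2026)]{liu2026}
H.~Liu, C.-Y.~Wei, and H.~Zhou. A computationally efficient and rate-optimal algorithm for adversarial linear MDPs with (aggregate) bandit feedback. arXiv:2610.30801, 2026.

\bibitem[Lov\'asz and Vempala(2006)]{lv2006}
L.~Lov\'asz and S.~Vempala. Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. \emph{FOCS}, 2006.

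\bibitem[Lov\'asz and Vempala(2007)]{lv2007}
L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30(3), 2007.

\bibitem[Luo et~al.(2021)]{luo2021}
H.~Luo, C.-Y.~Wei, and C.-W.~Lee. Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. \emph{NeurIPS}, 2021.

\bibitem[Munos et~al.(2016)]{munos2016}
R.~Munos, T.~Stepleton, A.~Harutyunyan, and M.~Bellemare. Safe and efficient off-policy reinforcement learning. \emph{NeurIPS}, 2016.

\bibitem[Precup et~al.(2000)]{precup2000}
D.~Precup, R.~Sutton, and S.~Singh. Eligibility traces for off-policy policy evaluation. \emph{ICML}, 2000.

\bibitem[Simchowitz and Jamieson(2019)]{simchowitz2019}
M.~Simchowitz and K.~Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. \emph{NeurIPS}, 2019.

\bibitem[Wei and Luo(2018)]{wei2018}
C.-Y.~Wei and H.~Luo. More adaptive algorithms for adversarial bandits. \emph{COLT}, 2018.

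\bibitem[Wei et~al.(2022)]{wei2022}
C.-Y.~Wei, C.~Dann, and J.~Zimmert. A model selection approach for corruption robust reinforcement learning. \emph{ALT}, 2022.

\bibitem[Zhang et~al.(2026)]{zhang2026}
H.~Zhang, Z.~Zheng, and L.~Xue. Understanding gap-dependent regret for optimism-based reinforcement learning with linear function approximation. arXiv:2602.20297, 2026.

\bibitem[Zimmert and Lattimore(2022)]{zimmert2022}
J.~Zimmert and T.~Lattimore. Return of the bias: Almost minimax optimal high probability bounds for adversarial linear bandits. \emph{COLT}, 2022.

\bibitem[Zimmert and Seldin(2019)]{zimmert2019}
J.~Zimmert and Y.~Seldin. An optimal algorithm for stochastic and adversarial bandits. \emph{AISTATS}, 2019.

\bibitem[Zinkevich(2003)]{zinkevich2003}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.

\end{thebibliography}

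\appendix

\section{Basic Facts and Running Time}\label{app:basic}

Throughout the appendices, ``polynomial'' means polynomial in $d,H,A,T$ and $\iota$.

Since $\lambda\le1/H$ and $n\ge D$, we have $\lambda\heps_t\le H\lambda^2+H\lambda+HD/n\le3H$. Together with $k_3\ge16$, this gives
\begin{equation}\label{eq:params}
\eta\Gamma\heps_t\le\tfrac14,\qquad 192\eta p^2\le\lambda,\qquad \sigma\ge1/T .
\end{equation}
Also $\|\eta\hth_t\|\le4p\eta T\le T$, and $\uv\le0$ in every cut. Hence it always holds that
\begin{equation}\label{eq:always}
\|Z\|\le T^2,\qquad \tfrac1T\Ball\subseteq\Omega\subseteq3\Ball .
\end{equation}

\begin{lemma}\label{lem:size}
In every call to $\Plan$, whatever the data:
\begin{enumerate}
\item[(i)] On layer $h$, $|\uQ|,|\uV|\le R_{h-1}\le 1$ and $\|F\|\le R'_{h-1}\le1$.
\item[(ii)] $\kappa(s,a)\le\pi(a|s)$. If $\kappa(s,a)>0$, then $\uQ(s,a)=\uV(s)$ and $\uQ(s,a')>\uV(s)+\lambda$ for all $a'\ne a$.
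\item[(iii)] For every trajectory, $1-K_H\le3(1-\pi(z))$ and $\|X(z)\|,|Y(z)|\le2(1-K_H)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) follows by backward induction. For $F$, note that on layer $h$ the vector $\widehat PF$ is supported on the blocks after $h$, so it is orthogonal to $\varphi(s,a)$.

(ii) The first claim is $3x-2\le x$ for $x\le1$. If $\kappa(s,a)>0$, then $\pi(a|s)>2/3$. So $a$ minimizes $\uQ(s,\cdot)$ and has unnormalized weight $2\lambda$, and every other action has weight less than $\lambda$.

(iii) We have $(3x-2)(3y-2)=3xy-2+6(1-x)(1-y)$. Hence $[3x-2]_+[3y-2]_+\ge[3xy-2]_+$ for $x,y\in[0,1]$, and induction gives $K_H\ge3\pi(z)-2$. Next, rearranging gives
\[
X(z)=\sum_hK_{h-1}\big(F(s_h)-\kappa(s_h,a_h)F(s_h,a_h)\big)-\sum_h(1-K_h)\varphi(s_h,a_h).
\]
By (ii), the $h$-th bracket is a nonnegative combination of the vectors $F(s_h,a)$ with total weight $1-\kappa(s_h,a_h)$. So the first sum has norm at most $\sum_h(K_{h-1}-K_h)=1-K_H$. The second sum has norm at most $1-K_H$ by orthogonality. The same argument applies to $Y$, where the bracket equals $(1-\kappa(s_h,a_h))\uV(s_h)$ by (ii).
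\end{proof}

We use two published facts about log-concave distributions.
\begin{itemize}
\item[(L1)] Linear images of log-concave distributions are log-concave. A log-concave real random variable $\xi$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\Pr(\xi\le0)\ge1/e$ and $\Pr(|\xi|>x)\le e^{1-x}$ \citep[Section~5]{lv2007}.
\item[(L2)] Under \eqref{eq:always}, given a membership test for $\Omega$, one can sample from $q$ up to total variation $\delta'$ in time $\mathrm{poly}(p,T,\ln(1/\delta'))$ \citep{lv2006}.
\end{itemize}

\begin{lemma}\label{lem:time}
Each epoch has $O(p\iota)$ resets. The algorithm can be implemented in polynomial time so that, with probability at least $1-\delta/4$, it runs as stated and all moment estimates are accurate.
\end{lemma}

\begin{proof}
We have $0\preceq M\preceq11T^2I$. If $M\not\preceq B$, then $\det(B+M)\ge2\det B$. After $J$ resets, therefore, $2^J\le(1+11JT^2)^{p+1}$, and so $J\lesssim p\iota$.

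Suppose that the moments are accurate and that a target $y$ leads to a cut with vector $c$. Then $c\ne0$, and \eqref{eq:moments} gives
\[
\uv-\tfrac1T>\ip{c,y}+\tfrac2T\ge\ip{c,\hmu}-\tfrac14\|c\|_{\hSig}+\tfrac2T\ge\ip{c,\mu}-\tfrac14\|c\|_\Sigma .
\]
By (L1), the cut removes $q$-mass at least $1/e-1/4>1/10$. For fixed $Z$, \eqref{eq:always} confines $\ln\int_\Omega e^{-\ip{Z,x}}dx$ to an interval of length $6T^2+p\ln(3T)$. Thus there are $O(T^2+p\iota)$ cuts between consecutive updates or resets of $Z$. So, while the moments are accurate, the number of executions of Step 1 is bounded by a fixed polynomial. If this number is ever exceeded, the implementation plays a fixed policy from then on.

Let $\hmu$ be the empirical mean of samples from (L2), and let $\hSig$ be their empirical covariance plus $2T^{-2}I$. By Hoeffding's inequality for each entry, polynomially many samples per execution make all estimates accurate with probability $1-\delta/4$. Finally, $\Plan$ evaluates its functions only at stored states, and its policy can be evaluated at a new state in polynomial time.
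\end{proof}

\section{Concentration Bounds}\label{app:conc}

We use the following form of Freedman's inequality. Let $f_1,f_2,\dots$ be adapted with $|f_t|\le1/\xi$, and let $\E_t$ be the expectation given the past. With probability at least $1-\delta'$, for all $m$,
\begin{equation}\label{eq:freedman}
\sum_{t\le m}(f_t-\E_t[f_t])\le\xi\sum_{t\le m}\E_t[f_t^2]+\frac{\ln(1/\delta')}{\xi}.
\end{equation}
It follows from $e^x\le1+x+x^2$ for $|x|\le1$ and Ville's inequality.

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta/4$, the following hold in all episodes and for all possible inputs to $\Plan$. For all $(s,a)$,
\begin{equation}\label{eq:backup}
|(\widehat P-P)\uV(s,a)|\le b(s,a),\qquad\|(\widehat P-P)F(s,a)\|\le b(s,a).
\end{equation}
For all unit vectors $v$, all $f\in\{\ip{v,X}/2,\ Y/2,\ W/H,\ 1-\pi(z)\}$ and $\xi\in\{\lambda,1/2\}$,
\begin{equation}\label{eq:bern}
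\big|\hE[f]-\bE[f]\big|\le\xi\,\bE[|f|]+\frac{D}{\xi n}.
\end{equation}
\end{lemma}

\begin{proof}
\emph{Covering.} On layer $h$, write $\widehat P\uV=\ip{g_h,\phi}$ and $\widehat PF=U_h\phi$, where $\|g_h\|\le T$ and $\|U_h\|_{\mathrm{op}}\le T$. Then
\[
\ip{v,F(s,a)}=\frac{\ip{v_h,\phi(s,a)}}{\sqrt H}+\ip{U_h^\top v,\phi(s,a)}\min\Big\{1,\frac{R'_h}{\|\phi(s,a)\|_{U_h^\top U_h}}\Big\}.
\]
The second term vanishes for $h=H$, and $R'_h\ge H^{-1/2}$ for $h<H$. Hence on layer $h$ the functions $\uQ,\uV,\pi,\kappa,w$ and $\ip{v,F}$ are determined by
\[
\big(c_h,\ R_h,\ g_h,\ \beta^2\Lambda_h^{-1},\ \lambda,\ v_h,\ U_h^\top v,\ U_h^\top U_h\big).
\]
These are $O(d^2)$ numbers of polynomial size. The normalizer of $\pi(\cdot|s)$ is at least $2\lambda\ge2/(H+T)$. So if two such tuples differ by at most $x\le1$ in every entry, the functions differ uniformly by at most a polynomial times $\sqrt x$.

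Consider the class of all functions $\uV$ and $\ip{v,F}$ on one layer that can arise from any data and input. It has a uniform $1/T$-net of logarithmic size $O(d^2(\iota+\ln k_1))$. Likewise, the class of all functions $f$ in the statement has such a net of logarithmic size $O(d^2H(\iota+\ln k_1))$. We take the nets inside the classes. By Lemma~\ref{lem:size}, all these functions are bounded by $1$.

\emph{Proof of \eqref{eq:backup}.} For $g:\calS_{h+1}\to[-1,1]$, let $\zeta_g=\sum_{i<t}\phi_{i,h}\big(g(s_{i,h+1})-Pg(s_{i,h},a_{i,h})\big)$. Linearity of the MDP gives $(\widehat P-P)g=\phi^\top\Lambda_h^{-1}(\zeta_g-\psi_g)$. For fixed $g$, Theorem~1 of \citet{abbasi2011} gives
\[
\|\zeta_g\|^2_{\Lambda_h^{-1}}\lesssim d\ln(1+T)+\ln(1/\delta')\quad\text{for all }t\le T,
\]
with probability $1-\delta'$. Take a union bound over the layers and their nets. Rounding $g$ to the net changes $\zeta_g$ by at most $2$ in norm. Hence $|(\widehat P-P)g|\lesssim d\sqrt{\iota+\ln k_1}\,\|\phi\|_{\Lambda_h^{-1}}$ on the whole class, which is at most $b$ for large $k_1$. Taking the supremum over $v$ gives the bound for $F$.

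\emph{Proof of \eqref{eq:bern}.} Apply \eqref{eq:freedman} to $\pm f(z_i)$, conditioning on the past and on $\pi_i$, and use $f^2\le|f|$. Take a union bound over the net and over all powers of two $\xi\in[1/(2H+2T),1]$. Rounding $f$ costs at most $3/T$, and rounding $\xi$ down costs a factor of $2$ in the last term. The claim follows for large $k_2$.
\end{proof}

Let $\calE_t$ be the event that \eqref{eq:moments}, \eqref{eq:backup} and \eqref{eq:bern} hold in all episodes up to and including $t$. It is determined before Step 4 of episode $t$. By Lemmas~\ref{lem:time} and~\ref{lem:conc}, $\Pr(\calE_T)\ge1-\delta/2$.

\section{Difference Lemmas}

Let $m$ be the measure on trajectories built from the kernel $P$ and the counting measure on actions. The trajectory of $\pi$ then has law $\pi(z)\,m(dz)$.

\begin{lemma}\label{lem:dis}
The function $\dis$ is symmetric. For all policies $\pi,\pi',\pi^\circ$ and all $h$:
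\begin{enumerate}
\item[(i)] $\dis(\pi,\pi')\le\dis(\pi,\pi^\circ)+\dis(\pi',\pi^\circ)$;
\item[(ii)] $\frac12\int|\pi(z)-\pi'(z)|\,dm\le\dis(\pi,\pi')$;
\item[(iii)] $\E^\pi[1-\max_a\pi(a|s_h)]\le\dis(\pi,\pi')$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\dis(\pi,\pi')=1-\int\pi\pi'\,dm$, and all three densities take values in $[0,1]$. For (i), integrate $\pi\pi'\ge\pi^\circ\pi\pi'\ge\pi^\circ(\pi+\pi'-1)$. For (ii), the left side equals $1-\int\min\{\pi,\pi'\}\,dm$, and $\min\{\pi,\pi'\}\ge\pi\pi'$. For (iii), note that $\E^\pi[\pi'(z)]\le\E^\pi[\pi'(a_h|s_h)]\le\E^\pi[\max_a\pi(a|s_h)]$.
\end{proof}

\begin{lemma}\label{lem:trace}
Consider a call $\Plan(c)$ that satisfies \eqref{eq:backup} and returns the policy $\pi$. For every policy $\pi'$:
\begin{enumerate}
\item[(a)] $\|\E^{\pi'}[X]-(\varphi^\pi-\varphi^{\pi'})\|\le3\lambda\,\dis(\pi,\pi')+2w^\pi$;
\item[(b)] $\ip{c,\varphi^\pi-\varphi^{\pi'}}-\E^{\pi'}[Y]\le5H\lambda\,\dis(\pi,\pi')+2w^\pi$, and $\E^{\pi'}[W]\le w^\pi$;
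\item[(c)] $\E^{\pi'}[Y-2W]\le\inf_{\pi''}\ip{c,\varphi^{\pi''}-\varphi^{\pi'}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define the residuals
\[
e^Q(s,a)=c(s,a)+P\uV(s,a)-\uQ(s,a),\qquad e^F(s,a)=\varphi(s,a)+PF(s,a)-F(s,a).
\]
By Lemma~\ref{lem:size}(i), $|P\uV|\le R_h$ and $\|PF\|\le R'_h$ on layer $h$. Projections are nonexpansive and clipping is monotone. So \eqref{eq:backup} gives
\begin{equation}\label{eq:resid}
e^Q\ge0,\qquad \max\{e^Q,\|e^F\|\}\le2\min\{1,b\}\le2w+\lambda/H .
\end{equation}

For a function $f$ on layer $h$, let $\nu_h(f)=\E^\pi[f(s_h,a_h)]-\E^{\pi'}[K_hf(s_h,a_h)]$. Since $\pi'(a|s)\kappa(s,a)\le\pi(a|s)$, this defines a nonnegative measure. In particular $\E^{\pi'}[W]\le w^\pi$. The measure $\nu_h$ is dominated by the law of $(s_h,a_h)$ under $\pi$. By Lemma~\ref{lem:size}(iii), its mass is $1-\E^{\pi'}[K_h]\le3\,\dis(\pi,\pi')$. Therefore
\begin{equation}\label{eq:nu}
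\sum_h\nu_h(2w+\lambda/H)\le2w^\pi+3\lambda\,\dis(\pi,\pi').
\end{equation}

(a) Telescoping gives $\varphi^\pi=F(s_1)+\sum_h\E^\pi[e^F(s_h,a_h)]$. By the definition of $X$,
\[
\E^{\pi'}[X]+\varphi^{\pi'}=F(s_1)+\sum_h\E^{\pi'}[K_he^F(s_h,a_h)].
\]
The difference of the two is $\sum_h\nu_h(e^F)$. Now apply \eqref{eq:resid} and \eqref{eq:nu}.

(b) In the same way,
\[
\ip{c,\varphi^\pi-\varphi^{\pi'}}-\E^{\pi'}[Y]=\sum_h\nu_h(e^Q)+\sum_h\E^\pi\big[\uQ(s_h,a_h)-\uV(s_h)\big].
\]
The first sum is bounded by \eqref{eq:nu}. The quantity $\uQ(s,a)-\uV(s)$ is zero at the most likely action of $\pi$, and at most $2\lambda$ at every action that $\pi$ can take. By Lemma~\ref{lem:dis}(iii), the second sum is at most $2H\lambda\,\dis(\pi,\pi')$.

(c) Let $Q^*$ and $V^*$ be the optimal value functions for the cost $c$. Since $e^Q\ge0$, backward induction gives $\uQ\le Q^*$. Set $J=0$ on the terminal layer and
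\[
J(s)=\uV(s)+\sum_a\pi'(a|s)\kappa(s,a)\,\big(c-2w+PJ-\uQ\big)(s,a).
\]
The bracket equals $e^Q-2w+P(J-\uV)$. Unrolling the recursion shows that $J(s_1)=\E^{\pi'}[Y-2W]+\ip{c,\varphi^{\pi'}}$. Since $e^Q-2w\le\lambda/H$, it also shows that $J\le\uV+\lambda$ at every state.

It remains to prove $J\le V^*$, which we do by backward induction. If $\kappa(s,\cdot)=0$, then $J(s)=\uV(s)\le V^*(s)$. Otherwise exactly one action $a$ has $\kappa(s,a)>0$. For every $a'\ne a$, Lemma~\ref{lem:size}(ii) gives
\[
J(s)\le\uV(s)+\lambda\le\uQ(s,a')\le Q^*(s,a').
\]
For $a$ itself we have $\uV(s)=\uQ(s,a)$. So $J(s)$ is a convex combination of $\uQ(s,a)$ and $(c-2w+PJ)(s,a)$. Both are at most $Q^*(s,a)$, the second by the induction hypothesis. Hence $J(s)\le V^*(s)$.
\end{proof}

\section{Analysis for the Oracle (Lemma~\ref{lem:plan}, Lemma~\ref{lem:realize})}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
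Write $\rho=\rho(\pi)$ and $\hrho=\hrho(\pi)$. From \eqref{eq:bern} with $\xi=1/2$,
\begin{gather}
\rho\le2\hrho+\frac{4D}n,\qquad \hrho\le\frac32\rho+\frac{2D}n,\label{eq:rho}\\
\bE[W]\le2\hE[W]+4\sigma,\qquad\hE[W]\le\frac32\bE[W]+2\sigma .\label{eq:W}
\end{gather}
The first inequality gives $H\lambda\rho\le2H\lambda\hrho+4\sigma\le4\varepsilon(\pi)$. From \eqref{eq:bern} with $\xi=\lambda$ and Lemma~\ref{lem:size}(iii),
\begin{equation}\label{eq:XY}
\max\big\{\|\hE[X]-\bE[X]\|,\ |\hE[Y]-\bE[Y]|\big\}\le6\lambda\rho+2\sigma\le12\lambda\hrho+26\sigma .
\end{equation}

Now average Lemma~\ref{lem:trace} over $\pi'=\pi_1,\dots,\pi_n$. Part (a) and \eqref{eq:XY} give $\|\hx-x^\pi\|\lesssim\varepsilon(\pi)$. Part (c), \eqref{eq:W} and \eqref{eq:XY} give
\[
\hE[Y-4W]-12\lambda\hrho-34\sigma\le\bE[Y-2W]\le\inf_{\pi'}\ip{c,x^{\pi'}} .
\]
The infimum is at most $0$ because $\sum_{i\le n}x^{\pi_i}=0$. So the left side equals $\uv$, which proves the first claim. Finally, part (b), \eqref{eq:W} and \eqref{eq:XY} give
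\[
\ip{c,x^\pi}-\uv\le(5H\lambda\rho+2w^\pi)+(12\lambda\hrho+26\sigma)+(6w^\pi+8\sigma)+12\lambda\hrho+34\sigma\lesssim\varepsilon(\pi).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
The vectors $x^\pi$ are fixed during an epoch and lie in $2\Ball$. By Lemma~\ref{lem:plan}, no cut removes them.

For the second claim, let $(c^k,\pi^k,\hx^k,\uv^k)$ be the $k$-th of the $T^2$ iterates. We have $\|y\|\le4$ and $\|\hx^k\|\le2$. Projected gradient ascent on the unit ball, started at $0$ with step size $\tau$ and gradients $g_k$, has regret at most $\frac1{2\tau}+\frac\tau2\sum_k\|g_k\|^2$ \citep{zinkevich2003}. Here this is at most $19T$. Since no cut was returned,
\[
\Big\|\frac1{T^2}\sum_k(\hx^k-y)\Big\|\le\frac1{T^2}\sum_k\ip{c^k,\hx^k-y}+\frac{19}T\le\frac1{T^2}\sum_k\big(\ip{c^k,\hx^k}-\uv^k\big)+\frac{22}T .
\]
By Lemma~\ref{lem:plan}, both $\ip{c^k,\hx^k}-\uv^k$ and $\|\hx^k-x^{\pi^k}\|$ are at most $O(\varepsilon(\pi^k))$. Also $1/T\le\sigma\le\varepsilon(\pi^k)$. The claim follows.
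\end{proof}

\section{Analysis for Exponential Weights (Lemma~\ref{lem:ew})}

Normalize Lebesgue measure so that $3\Ball$ has volume $1$. For a fixed $u$, define
\[
\Psi=\ip{Z,u}+\ln\int_\Omega e^{-\ip{Z,x}}\,dx .
\]
\citet{liu2026} obtain an inequality like (iii) below from self-concordance. We give a direct proof.

\begin{lemma}\label{lem:lc}
Assume \eqref{eq:always} and $u\in\Omega$. Then:
\begin{enumerate}
\item[(i)] $\ln\E_{x\sim q}[e^{\ip{v,x-\mu}}]\le6\|v\|_\Sigma^2$ whenever $\|v\|_\Sigma\le1/2$;
\item[(ii)] $\ln\E_{x\sim q}[e^{\gamma\ip{Z,x-\mu}}]\le2p\gamma$ whenever $0\le\gamma\le1/2$;
\item[(iii)] $\frac12\|u-\mu\|_{\Sigma^{-1}}\le\ip{Z,u-\mu}+5p$;
\item[(iv)] $\Psi\ge\ip{Z,u-\mu}-O(p\iota)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $s=\|v\|_\Sigma$. By (L1), $\E|\ip{v,x-\mu}|^k\le e\,k!\,s^k$. So the expectation is at most $1+e\sum_{k\ge2}s^k\le1+6s^2$.

(ii) The map $x\mapsto(1-\gamma)x+\gamma\mu$ sends $\Omega$ into itself. Restricting $\int_\Omega q=1$ to its image gives $1\ge(1-\gamma)^p\,\E_q[e^{\gamma\ip{Z,x-\mu}}]$. Now use $-\ln(1-\gamma)\le2\gamma$.

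(iii) The map $x\mapsto(x+u)/2$ also sends $\Omega$ into itself. For $\|v\|_\Sigma=1/2$, part (i) and Jensen's inequality give
\[
e^{3/2}\ge\E_q\big[e^{\ip{v,x-\mu}}\big]\ge2^{-p}\,\E_q\big[e^{\ip{v,(x+u)/2-\mu}-\ip{Z,u-x}/2}\big]\ge2^{-p}e^{\ip{v-Z,\,u-\mu}/2}.
\]
Take logarithms and maximize over $v$.

(iv) The set $\Omega$ contains the ball of radius $T^{-3}$ around $(1-T^{-2})\mu$. Jensen's inequality on this ball, together with $|\ip{Z,\mu}|\le3T^2$, gives
\[
\ln\int_\Omega e^{-\ip{Z,x}}\,dx\ge-\ip{Z,\mu}-3-p\ln(3T^3).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ew}]
By Lemma~\ref{lem:realize}, $u\in\Omega$ throughout the epoch. After any execution of Step 1, let $\alpha=1+\|u-\hmu\|_{\hSig^{-1}}$. By \eqref{eq:moments}, $\alpha\le2+\|u-\mu\|_{\Sigma^{-1}}$. So Lemma~\ref{lem:lc}(iii) gives
\begin{equation}\label{eq:alpha}
\ip{Z,u-\mu}\ge\alpha/2-6p .
\end{equation}
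We follow $\Psi$ through the epoch. It starts at $0$, and by Lemma~\ref{lem:lc}(iii) and (iv) it ends above $-O(p\iota)$. Cuts only decrease it.

\emph{Resets.} Let there be $J\lesssim p\iota$ resets, and let $\alpha^{(k)}$ be the value of $\alpha$ at the $k$-th. Just before that reset, $\Psi\ge\alpha^{(k)}/2-O(p\iota)$ by Lemma~\ref{lem:lc}(iv) and \eqref{eq:alpha}. Just after it, $\Psi\le0$. Whenever Step 4 is reached, $M\preceq B$. Evaluating both quadratic forms at $(1,u)$ gives
\[
(\alpha_t(u)-1)^2\le4+J+\sum_k(\alpha^{(k)})^2,\qquad\text{so}\qquad\bar\alpha(u)\le3+\sqrt J+\sum_k\alpha^{(k)} .
\]
Thus the resets decrease $\Psi$ by at least $\bar\alpha(u)/2-O(p^2\iota^2)$ in total.

\emph{Updates.} Let $\gamma=\eta\Gamma\heps_t$. Step 5 changes $\Psi$ by
\[
\ip{\eta\hth_t-\gamma Z,\,u-\mu_t}+\ln\E_q\big[e^{-\eta\ip{\hth_t,x-\mu_t}}\,e^{\gamma\ip{Z,x-\mu_t}}\big].
\]
We have $\|\hth_t\|_{\Sigma_t}\le\|\hth_t\|_{\hSig_t}\le4p|r_t|$. By \eqref{eq:params}, $2\eta\|\hth_t\|_{\Sigma_t}\le1/2$ and $2\gamma\le1/2$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:lc}(i) and (ii) bound the logarithm by
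\[
192\eta^2p^2r_t^2+2p\gamma\le\eta\lambda r_t^2+2p\gamma .
\]
With \eqref{eq:alpha}, the change in $\Psi$ is at most
\[
-\eta\big(\ip{\mu_t-u,\hth_t}-\lambda r_t^2\big)-\eta\Gamma\heps_t\big(\alpha_t(u)/2-8p\big).
\]

Adding up all changes,
\[
-O(p\iota)\le-\eta\,\ewreg(u)-\eta\Gamma\sum_{t\in\calI}\heps_t\big(\alpha_t(u)/2-8p\big)-\frac{\bar\alpha(u)}2+O(p^2\iota^2).
\]
Dividing by $\eta$ and rearranging proves the lemma.
\end{proof}

\section{Analysis for the Bias (Lemma~\ref{lem:bias})}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Let $\E_t$ condition on $\ell_t$ and on everything before Step 4 of episode $t$. Put $\beps_t=\E_t[\heps_t]=\E_t[\varepsilon(\pi_t)]$. Fix $u\in2\Ball$, write $\alpha_t=\alpha_t(u)$, and assume $\calE_t$. By \eqref{eq:moments}, $\|\mu_t-u\|_{\hSig_t^{-1}}\le\alpha_t$.

\emph{The factor $r_t$.} Given $j$, $\pi^+$ and $\pi^-$, the trajectory $z_t$ has density $(\pi^++\pi^-)/2$ with respect to $m$. Hence
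\begin{equation}\label{eq:pair}
\E_t\Big[\frac{r_tL_t}{H}\,\Big|\,j,\pi^\pm\Big]=\frac12\ip{x^{\pi^+}-x^{\pi^-},\theta_t},\qquad \E_t\big[|r_t|\,\big|\,j,\pi^\pm\big]=\frac12\int|\pi^+-\pi^-|\,dm .
\end{equation}
By Lemma~\ref{lem:dis}(ii), and by (i) averaged over $\pi^\circ=\pi_1,\dots,\pi_n$, the last expression is at most $\rho(\pi^+)+\rho(\pi^-)$. With Lemma~\ref{lem:plan}, this gives
\begin{equation}\label{eq:r}
\E_t\big[|r_t|+\rho(\pi_t)\big]\le3\,\E_t[\rho(\pi_t)]\le12\,\beps_t/\lambda .
\end{equation}

\emph{Conditional mean.} Let $y_j^\pm+g_j^\pm$ be the average of $x^\pi$ over the list of $y_j^\pm$. By Lemma~\ref{lem:realize}, $\sum_{j,\pm}\|g_j^\pm\|\lesssim p\,\beps_t$. The targets average to $\hmu_t$, so $\|\E_t[x^{\pi_t}]-\mu_t\|\lesssim\beps_t+1/T\lesssim\beps_t$. Since $y_j^+-y_j^-=\frac12\hSig_t^{1/2}\mathbf e_j$, \eqref{eq:pair} gives
\[
\E_t[\hth_t]=\theta_t+2\sum_j\ip{g_j^+-g_j^-,\theta_t}\,\hSig_t^{-1/2}\mathbf e_j .
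\]
Thus $\|\E_t[\hth_t]-\theta_t\|_{\hSig_t}\lesssim p\sqrt d\,\beps_t$. Together with \eqref{eq:r},
\begin{equation}\label{eq:mean}
\E_t[\chi_t(u)]=\ip{\E_t[x^{\pi_t}]-\mu_t,\theta_t}+\ip{\mu_t-u,\theta_t-\E_t[\hth_t]}+\lambda\E_t[r_t^2]\lesssim p\sqrt d\,\alpha_t\beps_t .
\end{equation}

\emph{Conditional variance.} Let $f_t=\chi_t(u)+\ip{u,\theta_t}$, so that $f_t-\E_t[f_t]=\chi_t(u)-\E_t[\chi_t(u)]$. Since $\ip{\varphi(z),\theta_t}\in[0,1]$, Lemma~\ref{lem:dis}(ii) gives $|\ip{x^{\pi_t},\theta_t}|\le\rho(\pi_t)$. Hence, using \eqref{eq:r} for the second bound,
\[
|f_t|\le5p\alpha_t\big(|r_t|+\rho(\pi_t)\big)\le10p\alpha_t,\qquad\E_t[f_t^2]\lesssim p^2\alpha_t^2\,\beps_t/\lambda .
\]

\emph{Concentration.} Condition on the start of an epoch, which fixes $\lambda$ and $\sigma$, and fix a power of two $a$. Let $I_t$ indicate that $t\in\calI$, that $\calE_t$ holds, and that $\alpha_t\le a$. It is determined before Step 4 of episode $t$. We apply \eqref{eq:freedman} twice:
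\begin{itemize}
\item to $I_tf_t$, with $\xi=\lambda/(10pa)$;
\item to $-I_t\alpha_t(\heps_t-\sigma)\in[-2Ha,0]$, with $\xi=1/(4Ha)$.
\end{itemize}
Take a union bound over the epochs, over $1\le a\le 12T$, and over $u$ in a net of $2\Ball$ with inverse polynomial mesh. For total failure probability $\delta/2$, it suffices that $\ln(1/\delta')=O(p\iota)$. Since $\bar\alpha(u)\le6T$, we can then choose $a\in[\bar\alpha(u),2\bar\alpha(u)]$. On $\calE_T$, this yields
\begin{align*}
\sum_{t\in\calI}\big(\chi_t(u)-\E_t[\chi_t(u)]\big)&\lesssim p\sum_{t\in\calI}\alpha_t\beps_t+\frac{p^2\iota}{\lambda}\bar\alpha(u),\\
\sum_{t\in\calI}\alpha_t\beps_t&\le2\sum_{t\in\calI}\alpha_t\heps_t+O\big(Hp\iota\,\bar\alpha(u)\big).
\end{align*}
Combining these with \eqref{eq:mean} and $H\le1/\lambda$ proves the lemma for $u$ in the net. Both sides of the claimed bound are Lipschitz in $u$ with polynomial constants, and the right side is at least $1$. So for a fine enough mesh the bound extends to all of $2\Ball$. None of the constants in this proof involves $k_3$.
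\end{proof}

\section{Final Regret Bounds through Self-Bounding (Theorem~\ref{thm:main}, Theorem~\ref{thm:bobw})}\label{app:final}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Every epoch except the last doubles $n$ or $\hN$, and $\hN_T/\hN_D\le1+T$. So there are $O(\iota)$ epochs.

We bound the three parts of $\sum_{t\in\calI}\heps_t$. The stopping rule gives $\sum_{t\in\calI}\hrho(\pi_t)\le\hN_n+1\le2\hN_n$. So the first part is at most $2H\lambda\hN_n=2d^3H^2/\lambda$. For the second part, $[x-y]_+\le x^2/(4y)$ gives $w\le Hb^2/(2\lambda)$. The elliptical potential lemma \citep[Lemma~11]{abbasi2011} gives $\sum_tb(s_{t,h},a_{t,h})^2\le2\beta^2d\ln(1+T)$ on each layer, where $b$ is the width in episode $t$. So the second part is $O(d^3H^2\iota^2/\lambda)$. The third part is at most $n\sigma=HD/\lambda$, because $|\calI|\le n$.

Finally, fix any $\pi^\circ$ and let $N=\sum_{t\le T}\dis(\pi_t,\pi^\circ)$. By Lemma~\ref{lem:dis}(i), $\rho(\pi_t)\le\dis(\pi_t,\pi^\circ)+N/n$. With \eqref{eq:rho} and $|\calI|\le n$, we get $\sum_{t\in\calI}\hrho(\pi_t)\le3N+2D$. Sum over the epochs and take the infimum over $\pi^\circ$.
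\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The running time is given by Lemma~\ref{lem:time}. Take $k_3\ge2k_4$ and assume the event of Lemma~\ref{lem:bias}. Then $\Gamma/2\ge k_4p\sqrt d$ and $1/(2\eta)\ge k_4p^2\sqrt d\,\iota/\lambda$. By \eqref{eq:decomp} and Lemmas~\ref{lem:ew}, \ref{lem:bias} and~\ref{lem:sum}, the regret of an epoch against any policy is at most a constant times
\[
H\Big(\frac{p^2\iota^2}{\eta}+p\Gamma\sum_{t\in\calI}\heps_t\Big)\lesssim Hp\Gamma\cdot\frac{d^3H^2\iota^3}{\lambda}\lesssim d^4H^{9/2}\iota^3\sqrt{\hN_n}.
\]
There are $O(\iota)$ epochs, and $\hN_n\le\hN_T\lesssim\iota^2(d^3H^3+N_T)$. The first $D$ episodes cost at most $HD\lesssim G$. Summing proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bobw}]
If $T\ge d^3H^3$, the adversarial bound follows from Theorem~\ref{thm:main} and $N_T\le T$. Otherwise $\Reg\le HT\le G\sqrt T$.

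In the stochastic regime, call a state $s$ \emph{ambiguous} if $\min_{a\ne\pi^\star(s)}\Delta(s,a)<\epsilon$. Consider the first step at which a trajectory of a policy $\pi$ departs from $\pi^\star$. If its state is not ambiguous, then $\sum_h\Delta(s_h,a_h)\ge\epsilon$. Otherwise the trajectory has reached an ambiguous state while following $\pi^\star$. This has probability at most $\omega(\epsilon)$, because every such prefix is at least as likely under $\pi^\star$. Therefore
\[
\dis(\pi,\pi^\star)\le\omega(\epsilon)+\frac1\epsilon\,\E^\pi\Big[\sum_h\Delta(s_h,a_h)\Big].
\]

Let $R=\E[\Reg]$, which we may assume to be nonnegative. By \eqref{eq:stoch}, $\E[N_T]\le T\omega(\epsilon)+(R+\calC)/\epsilon$. The failure event of Theorem~\ref{thm:main} contributes at most $\delta HT\le H$ to $R$. So Jensen's inequality gives
\[
R\lesssim G\sqrt{d^3H^3+T\omega(\epsilon)+\frac{R+\calC}{\epsilon}} .
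\]
Solving for $R$,
\[
R\lesssim\frac{G^2}{\epsilon}+G\sqrt{\frac{\calC}{\epsilon}}+G\sqrt{T\omega(\epsilon)}+G\sqrt{d^3H^3}.
\]
The last term is at most $G^2/H\le G^2/\epsilon$, which proves \eqref{eq:margin}. Taking $\epsilon=\Delta_{\min}$, for which $\omega(\epsilon)=0$, proves \eqref{eq:gap}.
\end{proof}

\end{document}
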